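# Covering Number: A Short Proof for Approximate Continuous-state POMDP Planning, and the Conditions It Needs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Liu state that, given a suitable state partition with constant-time integration, the value of a continuous-state POMDP can be approximated in time quadratic in the covering number of a heuristic search space. We give a short proof, with their parameters, in which one invariant both bounds the error and confines the search. Their space is defined by comparisons with the unknown optimal value. We obtain their time bound if the heuristic is admissible, or if the planner can make these comparisons. Otherwise we obtain it for a space enlarged according to the inadmissibility. We also correct an apparent misprint in the definition of inadmissibility. Unless P = NP, neither this correction nor the qualification for inadmissible heuristics can simply be dropped.

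### Keywords

POMDP; Covering Number; Heuristic Search; Complexity Theory

## 1. INTRODUCTION

Hsu, Lee and Rong [4] showed that a discrete POMDP is easy to approximate when its reachable beliefs have a small covering number. Their result was extended to spaces pruned by admissible heuristics [9], and then to inadmissible heuristics and $\ell_n$ metrics [8]. Zhang and Liu [10] stated the continuous-state version, with error $2\epsilon+\gamma\zeta$ and time $O(h\,\mathcal C(\delta/2)^2)$, where $\zeta$ measures inadmissibility. They print no proof and appeal to the discrete techniques. The basic technique is to search depth first, share values between nearby beliefs, and unroll a recurrence for the absolute error (see [4], or [1] for a later account). With heuristics, one must also show that a search guided by inexact values stays inside the pruned space.

We merge these two tasks. A small bonus is added whenever a value is shared, so that sharing never introduces underestimation. One induction then bounds the error, and its lower half also says which actions can be expanded. There is no recurrence to unroll, no lower bound to update, and no use of uniform improvability. We take the level-by-level tables and the packing count from [4], and the action rule and the threshold $\epsilon\gamma^{-t}$ from HSVI [7]. The closest earlier analysis is [9]. The use of optimism to confine a search goes back to A\* [3] and its bounded-error variant [2], and the bonus is a standard device of Lipschitz optimization [6]. Our contribution is the arrangement of these ideas around one invariant. We compare with the general method just described, and have not made a line-by-line comparison with [8, 9].

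There are two readings of [10] that we do not prove. One asks a planner with an inadmissible heuristic, and no way to recognize the search space, to meet the time bound for that space. The other takes the printed formula for $\zeta$ literally. Proposition 1 shows that each implies P = NP, even if polynomial overhead is allowed. The proof of the main theorem does not use that proposition.

## 2. DEFINITIONS

We consider a POMDP with a continuous state space $S$, finite action and observation sets $A$ and $Z$, discount $\gamma\in(0,1)$, and rewards with $|R(s,a)|\le R_{\max}$. Put $V_{\max}=R_{\max}/(1-\gamma)$. Action $a$ and observation $z$ take belief $b$ to $b^{a,z}$. Observations of probability zero are ignored, and $\mathcal R(b_0)$ is the set of beliefs reachable from the initial belief $b_0$. The optimal value satisfies $V^*(b)=\max_aQ^*(b,a)$, where

$$Q^*(b,a)=R(b,a)+\gamma\sum_z\Pr(z\mid b,a)\,V^*(b^{a,z}).$$

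We write $V^*(b)=\sup_{\alpha\in\Gamma^*}\int\alpha(s)b(s)\,ds$. Here $\Gamma^*$ is a set, finite or not, of value functions of policies, so $|\alpha|\le V_{\max}$.

The planner has a lower bound $V_f^L\le V^*$ and a heuristic $V_y^U$, which need not be an upper bound. Replacing $V^*$ by $V_y^U$ in the formula for $Q^*$ defines $Q_y^U$. The *inadmissibility*, assumed finite, is

$$\zeta=\max\Big\{0,\ \sup_{b\in\mathcal R(b_0)}\big[V^*(b)-V_y^U(b)\big]\Big\}.$$

The heuristic is *admissible* if $\zeta=0$. The formula in [10] has $V^*(b_0)$ in place of $V^*(b)$, which we treat as a misprint.

Fix $\epsilon>0$. For $\sigma\ge0$, let $\mathcal R_\sigma$ consist of $b_0$, at depth $0$, and all beliefs reached from it by steps of the following kind. A step from $b$ at depth $t$ to $b^{a,z}$ is allowed when

$$Q_y^U(b,a)\ge V^*(b)-\sigma\qquad\text{and}\qquad V_y^U(b^{a,z})-V_f^L(b^{a,z})>\epsilon\gamma^{-(t+1)}.$$

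Thus $\mathcal R_0$ is the space $\mathcal R_{f,L}^{y,U}(b_0)$ of [10], with the condition on an observation branch applied to the belief that the branch leads to. A *branch test* is a subroutine that accepts $(b,a)$ exactly when $Q_y^U(b,a)\ge V^*(b)$. It lets the planner recognize the branches of $\mathcal R_0$.

**Definition 1.** *A $\mu$-partitioning $\mathcal K_\mu$ is a finite measurable partition of $S$ such that $|\alpha(s)-\alpha(s')|\le\mu$ whenever $\alpha\in\Gamma^*$ and $s,s'$ lie in the same cell.*

**Definition 2.** *Write $b(K)=\int_Kb(s)\,ds$. For $1\le n\le\infty$, the distance $d_{n,\mathcal K_\mu}(b,b')$ is the $\ell_n$ norm of the vector $(b(K)-b'(K))_{K\in\mathcal K_\mu}$.*

**Definition 3.** *The covering number $\mathcal C_\sigma(r)$ is the least number of closed $d_{n,\mathcal K_\mu}$-balls of radius $r$ that cover $\mathcal R_\sigma$.*

In particular, $\mathcal C_0$ is the function $\mathcal C_{f,L}^{y,U}$ of [10]. As there, let $\rho_n$ equal $1$ for $n=1$, $\sqrt{|\mathcal K_\mu|}$ for $1<n\le2$, and $|\mathcal K_\mu|$ for $n>2$. Hölder's inequality gives $\|x\|_1\le\rho_n\|x\|_n$ on $\mathbb R^{|\mathcal K_\mu|}$.

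We use the cost model implicit in [10]. Arithmetic, belief updates, and evaluations of rewards, observation probabilities and heuristics have unit cost. So does a branch test, when one is supplied. The $O$-notation hides a polynomial in $|A|$, $|Z|$ and $|\mathcal K_\mu|$.

## 3. COMPLEXITY RESULTS

We first bound the cost of sharing a value between two beliefs.

**Lemma 1.** *For a $\mu$-partitioning $\mathcal K_\mu$ and any beliefs $b,b'$,*

$$|V^*(b)-V^*(b')|\le V_{\max}\,\rho_n\,d_{n,\mathcal K_\mu}(b,b')+\mu .$$

*Proof.* Given $\alpha\in\Gamma^*$, let $\bar\alpha$ equal, on each cell, the midpoint of the infimum and supremum of $\alpha$ there. Then $|\bar\alpha|\le V_{\max}$ and $|\alpha-\bar\alpha|\le\mu/2$. Since $\int|b-b'|\le2$,

$$\Big|\int\alpha\,(b-b')\Big|\le\Big|\int\bar\alpha\,(b-b')\Big|+\mu\le V_{\max}\sum_K|b(K)-b'(K)|+\mu .$$

Apply $\|x\|_1\le\rho_n\|x\|_n$ and take suprema over $\alpha$. ∎

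The corresponding lemma of [10] has $2\mu$ in place of $\mu$. This saving leaves room for the bonus without changing any parameter.

**Theorem 1.** *Let $\epsilon>0$. Suppose we are given a $\mu$-partitioning $\mathcal K_\mu$ with $\mu\le\frac{(1-\gamma)\epsilon}{6\gamma}$, and that each $b(K)$ is computable in time $O(1)$. Set*

$$h=\log_\gamma\frac{(1-\gamma)\epsilon}{3R_{\max}},\qquad\delta=\frac{(1-\gamma)^2\epsilon}{3\gamma\rho_nR_{\max}}.$$

*For any $b_0$, and without knowing $\zeta$, one can compute a number $V(b_0)$ with*

$$-\gamma\zeta\le V(b_0)-V^*(b_0)\le2\epsilon,$$

*and hence $|V(b_0)-V^*(b_0)|\le2\epsilon+\gamma\zeta$, in time*

- *(a) $O(h\,\mathcal C_0(\delta/2)^2)$ if the heuristic is admissible or a branch test is supplied;*
- *(b) $O(h\,\mathcal C_{\gamma\zeta}(\delta/2)^2)$ in general.*

*If $h<1$, the factor $h$ in the time bounds is read as $1$.*

*Proof.* Let $\lambda=\frac{(1-\gamma)\epsilon}{2\gamma}$, so that $\epsilon+2\lambda=\epsilon/\gamma$. By Lemma 1, the optimal values of beliefs within distance $\delta$ differ by at most $V_{\max}\rho_n\delta+\mu\le\lambda$.

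*Algorithm.* Start with an empty table $P_t$ for each depth $t$, and output Search$(b_0,0)$.

> **Search$(b,t)$**
>
> 1. Set $q(a)=Q_y^U(b,a)$ for every action $a$.
> 2. Choose $a$ maximizing $q(a)$. If $a$ was already expanded in this call, or a supplied branch test rejects $(b,a)$, add $(b,q(a))$ to $P_t$ and return $q(a)$.
> 3. Otherwise *expand* $a$: set $q(a)=R(b,a)+\gamma\sum_z\Pr(z\mid b,a)\,\mathrm{Value}(b^{a,z},t+1)$. Go to step 2.
>
> **Value$(b,t)$** uses the first rule that applies.
>
> - (i) If $t\ge h$, return $V_{\max}$.
> - (ii) If $V_y^U(b)-V_f^L(b)\le\epsilon\gamma^{-t}$, return $V_y^U(b)$.
> - (iii) If some $(c,v)\in P_t$ has $d_{n,\mathcal K_\mu}(b,c)\le\delta$, return $v+\lambda$.
> - (iv) Return Search$(b,t)$.

The depth is bounded and each call expands an action at most once, so the algorithm terminates.

*Invariant.* We claim that every call satisfies

$$-\gamma\zeta\le\mathrm{Search}(b,t)-V^*(b)\le\epsilon+\epsilon\gamma^{-t}.\tag{1}$$

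At $t=0$ this is the required error bound. We induct from the deepest level upward. Assuming (1) at depth $t+1$, each call to Value at that depth satisfies

$$-\zeta\le\mathrm{Value}(b',t+1)-V^*(b')\le\epsilon/\gamma+\epsilon\gamma^{-(t+1)}.\tag{2}$$

Indeed, under rule (i) the difference lies in $[0,2V_{\max}]$, and $3V_{\max}=\epsilon\gamma^{-h}\le\epsilon\gamma^{-(t+1)}$. Under (ii) it lies in $[-\zeta,\epsilon\gamma^{-(t+1)}]$, because $V_f^L\le V^*$. Under (iii) it is the sum of $v-V^*(c)$, which obeys (1), and $V^*(c)+\lambda-V^*(b')\in[0,2\lambda]$. Under (iv) it obeys (1).

Average (2) over observations and multiply by $\gamma$. For every expanded action this gives

$$-\gamma\zeta\le q(a)-Q^*(b,a)\le\epsilon+\epsilon\gamma^{-t}.$$

The left inequality also holds for the initial values $Q_y^U(b,a)$, by the definition of $\zeta$. Hence, whenever step 2 is executed,

$$\max_aq(a)\ge V^*(b)-\gamma\zeta.\tag{3}$$

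This proves the left half of (1). For the right half, consider the action whose value is returned. If it was expanded, use $Q^*(b,a)\le V^*(b)$. If not, it was rejected, so $q(a)=Q_y^U(b,a)<V^*(b)$.

*Time.* Let $\sigma=0$ if a branch test is supplied, and $\sigma=\gamma\zeta$ otherwise. An action about to be expanded maximizes $q$ and still has its initial value. So $Q_y^U(b,a)\ge V^*(b)-\sigma$, by the test or by (3). Rule (ii) enforces the observation condition. Therefore Search is called only on beliefs in $\mathcal R_\sigma$.

Each call to Search at depth $t$ makes its entry in $P_t$ before the next such call begins. By rule (iii), the entries are pairwise more than $\delta$ apart, so a ball of radius $\delta/2$ contains at most one. Thus each of the at most $\max\{1,\lceil h\rceil\}$ levels has at most $\mathcal C_\sigma(\delta/2)$ calls and entries. Each call makes at most $|A||Z|$ scans of the next table, and each distance costs $O(|\mathcal K_\mu|)$. The total time is $O(h\,\mathcal C_\sigma(\delta/2)^2)$, which gives (a) and (b). ∎

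The bounds in [10] are assumed to be uniformly improvable. If this is meant to apply to $V_y^U$ itself, then $V_y^U\ge\max_aQ_y^U(\cdot,a)$. For bounded $V_y^U$, iterating the Bellman operator then gives $V_y^U\ge V^*$. Under that reading, part (a) proves the theorem of [10] with no branch test and with either formula for $\zeta$.

We close with the two qualifications needed when the heuristic really is inadmissible. The difficulty is that underestimation can collapse $\mathcal R_0$ to a point without making the problem easier. We use the satisfiability construction of Papadimitriou and Tsitsiklis [5]. A related hardness result, for the space reachable under an optimal policy, appears in [4].

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose a deterministic planner always achieves error $2\epsilon+\gamma\zeta$ within $p\cdot h\,\mathcal C_0(\delta/2)^2$ bit operations, where $p$ is polynomial in the input size. Then P = NP in each of the following settings:*

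- *(a) There is no branch test, and inputs are restricted to $\zeta\le\eta$ for any fixed rational $\eta\in(0,1]$.*
- *(b) A branch test is supplied, but $\zeta$ is defined with $V^*(b_0)$ in place of $V^*(b)$.*

*Proof.* Take a CNF formula with $D\ge1$ variables and $m\ge1$ clauses. Set $N=D+7m$, $\gamma=1-1/N$ and $\epsilon=1$. Bernoulli's inequality gives $G:=\gamma^DN\ge7m$. Let $\phi$ be the largest fraction of clauses that one assignment satisfies. Then $G\phi=G$ if the formula is satisfiable, and $G\phi\le G-7$ otherwise.

The states are triples $(i,j,u)$, with a stage $0\le i\le D$, a clause $j$ and a bit $u$. The belief $b_0$ is uniform on the states $(0,j,0)$. There is one observation and there are two actions. At stage $i<D$, the action assigns variable $i+1$, sets $u$ to $1$ if this satisfies clause $j$, and advances the stage. States at stage $D$ are absorbing. To make the model continuous, replace each state by a unit interval that is entered uniformly. These intervals form a $\mu$-partitioning for every $\mu\ge0$.

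(a) Give reward $u$ at stage $D$ and $0$ elsewhere, with $R_{\max}=1$. Then $V^*(b_0)=G\phi$ and $h\le N\ln(3N)$. Take $V_f^L=0$ and $V_y^U(b)=(N-\eta)\,\mathbf E_b[\gamma^{D-i}]$. A reachable belief is supported on one stage $i$ and has value at most $\gamma^{D-i}N$. Hence $\zeta\le\eta$, and the planner's error is at most $3$.

If the formula is satisfiable, both actions have $Q_y^U(b_0,a)=\gamma^D(N-\eta)<V^*(b_0)$. Then $\mathcal R_0=\{b_0\}$, and the planner halts within $pN\ln(3N)$ steps with output at least $G-3$. If the formula is unsatisfiable, any output is at most $G-4$. Running the planner for that polynomial number of steps therefore decides satisfiability.

(b) Instead give reward $-2N$ at stage $0$, reward $1+u$ at stage $D$, and $0$ elsewhere, with $R_{\max}=2N$. Take $V_f^L=-2N^2$ and $V_y^U=0$. Now $V^*(b_0)=-2N+G+G\phi\le0$, so the printed formula gives $\zeta=0$.

Every successor belief has positive value, so $Q_y^U(b,a)=R(b,a)<V^*(b)$ for all $b$ and $a$. The branch test therefore always rejects and is trivial to simulate, and $\mathcal R_0=\{b_0\}$. Since $h\le N\ln(6N^2)$, the planner finds $G\phi$ to within $2$ in polynomial time. This again decides satisfiability. ∎
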